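# Uniform Margins Are Not Free! Shortcut Learning due to Margin Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Puli et al. (2023) trace shortcut learning in perception tasks to the max-margin bias of cross-entropy, and propose making all training margins equal instead. They prove that this removes the shortcut from an underparameterized linear model, and suggest that with an $\ell_2$ penalty the advantage survives overparameterization. How far can their guarantee be extended? We show that for two-layer ReLU networks the comparison can reverse exponentially, and we find the exact exponent. Suppose a network of norm $M$ attains margin $1$ using only the stable input. Max-margin networks then learn the task from $O(M^2)$ samples. We construct such a task on which minimum-norm uniform-margin networks predict with the shortcut for up to $\exp(cM^{2/3})$ samples. The shortcut can have any fixed positive correlation with the label. The failure is caused by a small fraction of examples that are *easier* than the rest. Conversely, in the same overparameterized setting, $\exp(CM^{2/3})$ samples suffice for uniform margins on every task. The converse rests on a dimension-free approximation theorem for Lipschitz functions of two-layer networks.

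## 1 Introduction

A shortcut is a feature that predicts the label during training but can stop doing so at test time (Geirhos et al., 2020). In a perception task, a stable feature determines the label, so a model has no need for a shortcut. Models use shortcuts anyway.

Puli et al. (2023) explain this with a linear task on which the max-margin classifier weighs the shortcut above the stable feature. Their remedy is margin control (MARG-CTRL), a family of losses minimized when all training margins take one common value. The remedy is appealing because a predictor that outputs the label has uniform margins. Their Theorem 2 shows that, with more samples than dimensions, this is the only linear predictor with uniform margins on their task.

Overparameterized models have many uniform-margin solutions, and weight decay selects one of small norm. From their experiments, Puli et al. suggest that this solution improves on the max-margin solution. The question is whether their guarantee extends to such models, even in the weak form that uniform margins are never much worse.

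We show that it does not. The obstacle is that computing a function with the right sign can be far cheaper than computing the label itself. On our task, a small two-layer network equals the label on most examples and has an even larger margin on the others. Removing this excess margin takes exponential norm. It is cheaper to drop the stable feature, predict with the shortcut, and memorize the residuals. We prove that every uniform-margin network of nearly minimal norm does so.

Next, we ask how large the gap can be. We show that any two-layer network of norm $M$ can be flattened to nearly uniform margins at norm $\exp(O(M^{2/3}))$, in every input dimension. This matches our example. **In our setting, the worst-case sample complexity of uniform margins is $\exp(\Theta(M^{2/3}))$, while max-margin classification needs $O(M^2)$ samples.**

## 2 Shortcut learning in perception tasks due to uniform margins

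**Setup.** We use the data generating process of Puli et al., with a general stable input $v$ in place of the coordinate that copies the label. Let $P_1,P_{-1}$ be distributions on a Euclidean unit ball of any dimension. For $\rho\in(\frac12,1)$ and $\tau\ge1$,

$$
y\sim\mathrm{Unif}\{\pm1\},\quad v\sim P_y,\quad \Pr(z=y\mid y,v)=\rho,\quad \delta\sim\mathcal N\big(0,\tfrac{\tau^2}{d}I_d\big),\quad x=[z,v,\delta]. \tag{1}
$$

The shortcut $z\in\{\pm1\}$ is not scaled up. The noise $\delta$ is independent of the rest and has total variance $\tau^2$. Following Puli et al., examples with $z=y$ form the *shortcut group* and the others form the *leftover group*. The distribution within each group does not depend on $\rho$.

A *network* has two layers and any finite width. We write it and its norm as

$$
f(x)=\sum_j a_j[\langle w_j,x\rangle+b_j]_+,\qquad N(f)=\sum_j|a_j|\sqrt{\|w_j\|^2+b_j^2}.
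$$

After optimally rescaling each neuron, $N(f)$ is half the sum of the squared parameters. So it is the penalty that weight decay imposes. For $M\ge1$, a task has *stable norm at most $M$* if some network $s$ of $v$ alone has $N(s)\le M$ and $ys(v)\ge1$ almost surely. Such an $s$ is a perfect stable feature.

**The two inductive biases.** Given $n$ independent training samples, let

$$
N_{\max}=\inf\{N(f): y_if(x_i)\ge1\ \forall i\},\qquad N_{\rm unif}=\inf\{N(f): y_if(x_i)=1\ \forall i\}.
$$

We allow a slack $\eta$, so that the results also cover approximate solutions.

- An *$\eta$-max-margin network* has all training margins at least $1-\eta$ and $N(f)\le(1+\eta)N_{\max}$.
- An *$\eta$-uniform-margin network* has all training margins in $[1-\eta,1+\eta]$ and $N(f)\le(1+\eta)N_{\rm unif}$.

Up to scale, minimizers of log-loss with small weight decay are of the first kind (Wei et al., 2019). MARG-CTRL gives the second kind. Indeed, each of the four MARG-CTRL losses $\ell$ strictly decreases up to some $b>0$ and strictly increases afterwards. Suppose $N_{\rm unif}<\infty$ and $f$ minimizes the training loss plus $\lambda_{\rm wd}N(f)$. Comparing $f$ with networks whose margins all equal $b$ gives

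$$
\frac1n\sum_i\big(\ell(y_if(x_i))-\ell(b)\big)+\lambda_{\rm wd}N(f)\le\lambda_{\rm wd}\,b\,N_{\rm unif}.
$$

For any $\eta>0$, it follows that $f/b$ is an $\eta$-uniform-margin network once $\lambda_{\rm wd}$ is small enough.

From now on, fix $\rho\in(\frac12,1)$ and $\epsilon\in(0,\frac12)$. The positive constants $c_*,C_*$ depend only on these two numbers unless stated otherwise. Our baseline is a standard margin bound.

**Proposition 1.** *There is $C_*$ such that the following holds on every task with stable norm at most $M$, for every $d$. If $n\ge C_*\tau^2M^2$, then with probability at least $1-\epsilon$, every $\frac12$-max-margin network has accuracy at least $1-\epsilon$ on both groups.*

### 2.1 Shortcut learning in a matching task

The task is to decide whether two binary patterns agree in most positions. Let $m$ be even and $\beta\in(0,\frac12]$. Independently of $y$, draw $R\in\{1,\dots,m/2\}$ with

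$$
\Pr(R=j)=\beta/j^2\qquad(2\le j\le m/2),
$$

and put the remaining mass, which is at least $1-\beta$, on $R=1$. Then draw

$$
(u,u')\ \text{uniformly among pairs in }\{\pm1\}^m\text{ with }\langle u,u'\rangle=2yR,\qquad v=\frac{(u,u')}{\sqrt{2m}}. \tag{2}
$$

The stable feature is

$$
s(v)=\frac{\langle u,u'\rangle}{2}=\frac12\sum_{k=1}^m\big([u_k+u_k']_++[-u_k-u_k']_+\big)-\frac m2 .
$$

Its margin is $ys(v)=R\ge1$. As a network of $v$, it has norm $2m^{3/2}+m/2$. So the task has stable norm at most $M=3m^{3/2}$.

**Theorem 1.** *There are $\beta,\eta,c_*,C_*>0$, depending only on $\rho$ and $\epsilon$, with the following property. Consider the matching task (2) with*

$$
m\ge C_*,\qquad \tau\ge C_*,\qquad C_*\tau^2\le n\le e^{c_*m},\qquad d\ge C_*n .
$$

*With probability at least $1-\epsilon$ over the training data, $\eta$-uniform-margin networks exist, and every one of them satisfies*

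$$
\Pr(\operatorname{sign}f(x)=z\mid z=y)\ge1-\epsilon,\qquad \Pr(\operatorname{sign}f(x)=z\mid z\ne y)\ge1-\epsilon .
$$

*In particular, its test accuracy on the leftover group is at most $\epsilon$.*

The proof is in Appendix A.2 and has two parts. The first shows that memorizing residuals with the noise costs their Euclidean length divided by $\tau$, and that no mixing of noise and signal inside the neurons does better. So the noise-free part of a minimum-norm network must fit the labels about as well as the shortcut does in *squared* error.

The second part shows that the stable input is of almost no use for this purpose. The feature $s$ itself is a poor regressor, because $\mathbb E s^2$ is of order $\beta m$. To rule out every other network, we perturb the label slightly in $L^2$ so that it becomes almost orthogonal to all neurons at once.

Theorem 1 has three consequences.

**First, margin control causes a failure that max-margin classification avoids.** Since $m=(M/3)^{2/3}$, there is an exponentially long range of sample sizes on which Proposition 1 and Theorem 1 both apply. On the same data and with the same norm, leftover accuracy is at least $1-\epsilon$ for max-margin and at most $\epsilon$ for uniform margins. This happens even when $\rho=0.51$.

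**Second, the easy examples are responsible.** If we set $\beta=0$, then $s(v)=y$ and $N_{\rm unif}\le M$, so the proof of Proposition 1 applies to uniform margins too. The examples with $R>1$ are rare, correctly labeled, and farther from the decision boundary. Expressiveness is not the issue either. The input $v$ has finite support, so some network of $v$ outputs the label exactly.

**Third, a similar failure occurs with no noise and infinite data.** Consider spectral decoupling (Pezeshki et al., 2021), the MARG-CTRL loss $\ell(t)=\log(1+e^{-t})+\lambda t^2$. Let $\mathcal L(f)=\mathbb E\,\ell(yf(x))$.

**Proposition 2.** *For every $\lambda>0$ there are $\beta,c_*,C_*>0$, depending on $\rho,\epsilon,\lambda$, such that the following holds on the matching task with $m\ge C_*$ and $x=[z,v]$. Every network with $N(f)\le e^{c_*m}$ and $\mathcal L(f)\le\min_{\mu\in\mathbb R}\mathcal L(\mu z)+c_*$ has leftover accuracy at most $\epsilon$.*

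In words, a network of subexponential norm that does as well as the shortcut under this loss must predict like the shortcut.

## 3 The exact price of uniform margins

Could another task make uniform margins still more expensive? The stable input may have any dimension, and $s$ may have any number of neurons. Nevertheless, the matching task has the worst possible exponent.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $s$ be a network in any dimension with $N(s)\le M$, where $M\ge1$. Let $\varphi:\mathbb R\to[-1,1]$ be $1$-Lipschitz and let $\epsilon'\in(0,1)$. Then some network $g$ satisfies*

$$
\sup_{\|v\|\le1}|g(v)-\varphi(s(v))|\le\epsilon',\qquad N(g)\le\exp\big(C(M/\epsilon')^{2/3}\big).
$$

The proof is in Appendices A.4 and A.5. The exponent comes from balancing two costs. The weighted second-moment matrix of the neuron directions has trace at most one. As a result, at a cost of $e^{O(D)}$ we can localize to regions on which $s$ varies by only $O(M/\sqrt D)$. On each region, polynomials of total degree $O(M/\sqrt D)$ suffice, at a cost of $e^{O(M/\sqrt D)}$. The two costs agree at $D=M^{2/3}$.

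When $\varphi$ clips its argument to $[-1,1]$, Theorem 2 gives a stable predictor with nearly uniform margins. The noise can absorb what remains.

**Theorem 3.** *There is $C_*$ such that the following holds on every task with stable norm at most $M$. If $n\ge\tau^2\exp(C_*M^{2/3})$ and $d\ge16n$, then with probability at least $1-\epsilon$, every $\frac12$-uniform-margin network has accuracy at least $1-\epsilon$ on both groups.*

The table collects the resulting leftover accuracies, for $M,\tau\ge C_*$ and $d\ge C_*n$.

| Training samples | Max-margin | Uniform margins |
|---|---|---|
| $C_*\tau^2M^2\le n\le\exp(c_*M^{2/3})$ | $\ge1-\epsilon$ on every task | $\le\epsilon$ on the matching task |
| $n\ge\tau^2\exp(C_*M^{2/3})$ | $\ge1-\epsilon$ on every task | $\ge1-\epsilon$ on every task |

**For fixed $\tau$, the two bounds for uniform margins match up to a constant factor in the exponent.** The power $2/3$ in Theorem 2 is also optimal, by the remark after Lemma 3.

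## 4 Related work

Sagawa et al. (2020), Nagarajan et al. (2021) and Puli et al. (2023) give linear tasks on which max-margin classifiers use a shortcut. Proposition 1 is consistent with these results, because it requires a sample that is large relative to the total noise variance.

The closest study of the limits of MARG-CTRL is by Lim et al. (2025). For linear networks on Gaussian mixtures, they show that spectral decoupling with a large penalty approaches the least-squares boundary, which is tilted by the larger clusters. So margin control can leave a shortcut bias in place. Theorem 1 shows that it can produce almost complete dependence on the shortcut where max-margin classification succeeds. It holds for nonlinear networks of any width, and it quantifies how long the failure lasts.

For linear models with high-dimensional, nearly isotropic features, the max-margin and minimum-norm uniform-margin solutions coincide (Muthukumar et al., 2021; Ardeshir et al., 2021). In our setting $n$ exceeds the total noise variance, and the two can be far apart. The idea that many weak noise directions absorb residuals and induce an effective loss comes from work on benign overfitting (Bartlett et al., 2020; Shamir, 2022). Lemma 2 adapts it to two-layer networks.

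Eldan and Shamir (2016), Daniely (2017) and Safran and Shamir (2017) give functions that two-layer networks cannot approximate efficiently, including functions of an inner product and the indicator of a ball. Parkinson et al. (2024) turn such a bound into a sample-complexity separation between depths under squared loss, by comparing the learned network with a cheap interpolant. We use the same comparison. We separate two inductive biases at one depth, in classification error, and we identify what the failing network predicts. The perturbed label in Lemma 3 follows the dual-witness method from communication complexity (Razborov, 2003; Sherstov, 2011), where the gap between matching a sign and approximating it is a familiar theme.

For upper bounds, Safran et al. (2019) approximate Lipschitz radial functions with two layers, and Venturi et al. (2022) approximate deeper networks with two layers. Their costs are exponential in a polynomial of the inverse accuracy. Theorem 2 is dimension-free and has a matching lower bound. We know of no earlier result that identifies the exponent $2/3$. The last step of its proof is the Fourier argument of Barron (1993).

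## 5 Discussion

A perfect stable feature guarantees that a stable predictor with uniform margins exists. It does not guarantee that this predictor has small norm. For two-layer networks, passing from margin at least one to margin nearly equal to one can raise the norm from $M$ to $\exp(\Theta(M^{2/3}))$. Until the sample is comparably large, weight decay can favor the shortcut. Any extension of the guarantee of Puli et al. to these networks must therefore assume more than a large stable margin.

Our results concern global minimizers and near-minimizers, and do not describe the path of gradient descent. Theorems 1 and 3 assume more noise coordinates than samples, so their exponential sample sizes come with exponentially many weak coordinates. Proposition 2 removes the noise, but covers one loss at the population level.

The results are also specific to two layers. On the matching task, a third layer computes the label cheaply as $[s+1]_+-[s-1]_+-1$. This may be one reason that MARG-CTRL works well with deep models. The price of uniform margins at larger depths, when the stable feature itself uses all the layers, remains open.

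## A Appendix: Proofs

Throughout, $C$ is an absolute constant that may change between occurrences. We write $\langle f,g\rangle_n$ for the average of $fg$ over the training samples, and $\|f\|_n^2=\langle f,f\rangle_n$. The imaginary unit is $\mathrm i$.

### A.1 Helper lemmas

#### A.1.1 Uniform convergence

**Lemma 1.** *Let $(x_i,y_i)$ be i.i.d. copies of $(x,y)$, and fix $K>0$ and $p\in(0,1)$.*

*(a) Suppose $1+\mathbb E\|x\|^2\le B^2$, and $\psi(t,y)\in[0,1]$ is $1$-Lipschitz in $t$. With probability at least $1-p$, every $f$ with $N(f)\le K$ satisfies*

$$
\mathbb E\psi(f(x),y)\le\frac1n\sum_i\psi(f(x_i),y_i)+\frac{4KB}{\sqrt n}+\sqrt{\frac{\log(1/p)}{2n}} .
$$

*(b) Suppose $1+\|x\|^2\le B^2$ almost surely, and $h$ is a function of $(x,y)$. Then*

$$
\mathbb E\sup_{N(f)\le1}\big|\langle h,f\rangle_n-\mathbb E[hf]\big|\le4B\sqrt{\mathbb Eh^2/n}.
$$

*Proof.* Let $\varepsilon_i$ be independent random signs. For fixed vectors $X_i$, the contraction lemma (Mohri et al., 2018, Lemma 5.7) gives

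$$
\mathbb E\sup_{\|w\|\le1}\Big|\sum_i\varepsilon_i[\langle w,X_i\rangle]_+\Big|\le2\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|\le2\Big(\sum_i\|X_i\|^2\Big)^{1/2}.
$$

Networks of norm at most one lie in the absolutely convex hull of the unit neurons. Taking $X_i=(x_i,1)$ bounds their Rademacher complexity by $2B/\sqrt n$. Part (a) follows by contraction and the Rademacher generalization bound (Mohri et al., 2018, Theorem 3.3). For (b), symmetrize, absorb the sign of $h_i$ into $\varepsilon_i$, and take $X_i=|h_i|(x_i,1)$. ∎

For data from (1), apply (a) to $2f$ with $\psi(t,y)=\min(1,[1-yt]_+)$ and $B=2\tau$. With probability at least $1-p$, every $f$ with $N(f)\le K$ and all training margins at least $\frac12$ then satisfies

$$
\Pr(yf(x)\le0)\le\frac{16K\tau}{\sqrt n}+\sqrt{\frac{\log(1/p)}{2n}} . \tag{3}
$$

**Proof of Proposition 1.** We have $N_{\max}\le M$, so (3) applies with $K=3M/2$ and $p=\epsilon$. The error on either group is at most the overall error divided by $1-\rho$. ∎

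#### A.1.2 The cost of memorizing with noise

Let $\Xi$ be the $n\times d$ matrix with rows $\delta_i$, and suppose $\kappa:=2\sqrt{n/d}\le\frac12$. With probability at least $1-2e^{-n/2}$, all $n$ singular values of $\Xi$ lie in $[(1-\kappa)\tau,(1+\kappa)\tau]$ (Davidson and Szarek, 2001, Theorem II.13). Call this event $\mathcal E$.

**Lemma 2.** *On $\mathcal E$, the following hold.*

*(a) For every $r\in\mathbb R^n$, some network $g$ has $g(x_i)=r_i$ for all $i$ and*

$$
N(g)\le\frac{\sqrt n\,\|r\|_n}{(1-\kappa)\tau}+2\|r\|_\infty .
$$

*(b) For a network $f$, let $f_0$ be the network of $(z,v)$ obtained by setting all weights on $\delta$ to zero. Then*

$$
N(f)^2\ge N(f_0)^2+\frac{n\,\|f-f_0\|_n^2}{(1+\kappa)^2\tau^2}.
$$

*Proof.* For (a), let $w$ be the minimum-norm solution of $\Xi w=r$, and take

$$
g(x)=\big[\langle w,\delta\rangle+\|r\|_\infty\big]_+-\big[\|r\|_\infty\big]_+ .
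$$

For (b), let $B_j$ be the length of neuron $j$'s weights on $\delta$. Let $A_j$ be the length of its other weights together with its bias. The ReLU is $1$-Lipschitz, so the triangle inequality in $\mathbb R^n$ gives

$$
\sqrt n\,\|f-f_0\|_n\le(1+\kappa)\tau\sum_j|a_j|B_j .
$$

The triangle inequality in $\mathbb R^2$ gives

$$
N(f)^2=\Big(\sum_j|a_j|\sqrt{A_j^2+B_j^2}\Big)^2\ge\Big(\sum_j|a_j|A_j\Big)^2+\Big(\sum_j|a_j|B_j\Big)^2 .
$$

The first sum on the right is $N(f_0)$. ∎

#### A.1.3 A perturbed label that is almost orthogonal to every neuron

**Lemma 3.** *On the matching task there is a function $h(v)$ with $\mathbb E(h-y)^2\le8\beta$ such that every network $g$ of $v$ satisfies*

$$
|\mathbb E[hg]|\le Cm\,e^{-\beta^4m/8}N(g).
$$

*Proof.* **Construction.** Let $\alpha=\beta^2$, and let $\phi(\theta)$ be $\sin\theta$ clipped to $[-\alpha,\alpha]$. Write $\phi_j=\frac1\pi\int_{-\pi}^\pi\phi(\theta)\sin(j\theta)\,d\theta$. We have $|\phi'|\le1$, and $\phi$ has total variation $4\alpha$ over a period. By Parseval's identity,

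$$
\sum_{j\ge1}j^2\phi_j^2=\frac1\pi\int_{-\pi}^\pi\phi'(\theta)^2\,d\theta\le\frac{4\alpha}{\pi}\le2\beta^2 . \tag{4}
$$

For integers $j$, define the odd function

$$
\Psi(j)=\frac1\pi\int_{-\pi}^{\pi}(\sin\theta-\phi(\theta))\sin(j\theta)\,d\theta . \tag{5}
$$

Thus $\Psi(j)=\mathbf 1[j=1]-\phi_j$ for $j\ge1$.

Let $q_j=\Pr(R=j)$. Then $q_j\ge\beta/j^2$ for all $1\le j\le m/2$. Let $\mathbb E_0$ denote expectation over independent uniform $u,u'$, and let $p_j$ be the probability that $s=j$ under that distribution. These binomial probabilities satisfy $p_{-j}=p_j\le p_1$ for $j\ge1$, and $p_1\ge\frac1{2(m+1)}$. Set

$$
h=yH(R),\qquad H(j)=\frac{p_j\Psi(j)}{p_1q_j}=\frac{\mathbf 1[j=1]}{q_1}-\frac{p_j\phi_j}{p_1q_j}.
$$

This is a function of $v$, because $s(v)=yR$ determines both $y$ and $R$.

**Closeness to the label.** Using $q_1\ge1-\beta$ and (4),

$$
\mathbb E\Big(\frac{\mathbf 1[R=1]}{q_1}-1\Big)^2=\frac1{q_1}-1\le2\beta,\qquad \mathbb E\Big(\frac{p_R\phi_R}{p_1q_R}\Big)^2\le\sum_{j=1}^{m/2}\frac{\phi_j^2}{q_j}\le2\beta .
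$$

Hence $\mathbb E(h-y)^2=\mathbb E(H(R)-1)^2\le8\beta$.

**Orthogonality.** Given $s=j$, the pair $(u,u')$ is uniform on the same set under both distributions. Therefore

$$
\mathbb E[hg]=\frac1{2p_1}\mathbb E_0[\Psi(s)g]. \tag{6}
$$

The matrix with entries $e^{\mathrm i\theta\langle u,u'\rangle/2}$ is the $m$-th tensor power of

$$
\begin{pmatrix}e^{\mathrm i\theta/2}&e^{-\mathrm i\theta/2}\\ e^{-\mathrm i\theta/2}&e^{\mathrm i\theta/2}\end{pmatrix}.
$$

This $2\times2$ matrix has singular values $2|\cos(\theta/2)|$ and $2|\sin(\theta/2)|$. So for any functions $F(u),F'(u')$ of modulus one,

$$
\big|\mathbb E_0[e^{\mathrm i\theta s}F(u)F'(u')]\big|\le\Big(\frac{1+|\cos\theta|}{2}\Big)^{m/2}.
$$

The integrand in (5) vanishes unless $|\sin\theta|\ge\alpha$. In that case the right side is at most $(1-\alpha^2/4)^{m/2}\le e^{-\alpha^2m/8}$. It follows that

$$
\big|\mathbb E_0[\Psi(s)F(u)F'(u')]\big|\le2e^{-\beta^4m/8}. \tag{7}
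$$

A neuron with $\|w\|^2+b^2=1$ has its pre-activation in $[-2,2]$. On that interval the ReLU agrees with a fixed periodic Lipschitz function, whose Fourier series converges absolutely. Each term $e^{\mathrm it(\langle w,v\rangle+b)}$ of the series has the form $F(u)F'(u')$. So (7) holds for the neuron, up to an absolute constant. Summing over neurons and using (6) completes the proof. ∎

**Remark.** Take $\beta=1/288$. If $|g-y|\le\frac12$ almost surely, then $\mathbb E[hg]\ge\frac12-\frac32\sqrt{8\beta}=\frac14$. Lemma 3 then gives $N(g)\ge e^{\Omega(m)}=\exp(\Omega(M^{2/3}))$. So the power in Theorem 2 cannot be lowered.

### A.2 Shortcut learning with uniform margins: proof of Theorem 1

Let $\mu=2\rho-1$, so that $\mathbb E[y\mid z]=\mu z$. We will show that $f$ is close to $\mu z$. Put

$$
t=\tau/\sqrt n,\qquad \xi=\eta+\kappa+t .
$$

By taking $\eta$ small and $C_*$ large, we can make $\xi$ as small as we wish. Assume $\xi\le\frac12$.

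**The residual of the shortcut is almost orthogonal to networks.** The residual is $r=y-\mu z=\omega y$, where $\omega=1-\mu yz$. The weight $\omega$ is independent of $(y,v)$, and $\mathbb E\omega^2=1-\mu^2\le1$. With $h$ from Lemma 3, let $\tilde r=\omega h$. Then

$$
\mathbb E(r-\tilde r)^2\le8\beta,\qquad \mathbb E\tilde r^2\le9 .
$$

Since $\Pr(z=\zeta\mid y,v)=(1+\mu y\zeta)/2$, every network $g$ of $(z,v)$ satisfies

$$
\mathbb E[\tilde rg]=\frac{1-\mu^2}{2}\sum_{\zeta=\pm1}\mathbb E[h(v)\,g(\zeta,v)]. \tag{8}
$$

Fixing $z=\zeta$ gives a network of $v$ with norm at most $\sqrt2N(g)$. Set $c_*=\beta^4/8$. For $m$ large in terms of $\beta$, and $n\le e^{c_*m}$, Lemma 3 bounds the absolute value of (8) by $N(g)/\sqrt n$. Lemma 1(b), with $B=\sqrt3$, now gives

$$
\mathbb E\sup_{N(g)\le1}|\langle\tilde r,g\rangle_n|\le22/\sqrt n .
$$

Let $\beta'=32\beta/\epsilon$ and $L=88/\epsilon$. By Markov's inequality, each of the following holds with probability at least $1-\epsilon/4$:

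$$
\|r-\tilde r\|_n^2\le\beta',\qquad |\langle\tilde r,g\rangle_n|\le\frac{L\,N(g)}{\sqrt n}\ \text{ for all networks }g\text{ of }(z,v). \tag{9}
$$

For large $C_*$, the event $\mathcal E$ also has probability at least $1-\epsilon/4$. Assume all three events.

**Comparing norms.** The function $\mu z$ is a network of norm at most $2$, and $|r|\le2$. Add to it the network from Lemma 2(a) that memorizes $r$. The sum has all training margins equal to one, so

$$
tN_{\rm unif}\le\frac{\|r\|_n}{1-\kappa}+6t .
$$

In particular, $\eta$-uniform-margin networks exist. Let $f$ be any one of them. Then

$$
tN(f)\le\|r\|_n+C\xi\le C. \tag{10}
$$

By Lemma 2(b),

$$
t^2N(f_0)^2+\|f-f_0\|_n^2\le(1+\kappa)^2t^2N(f)^2\le\|r\|_n^2+C\xi .
$$

This gives $\|f-f_0\|_n\le C$. Since also $\|y-f\|_n\le\eta$, we obtain

$$
t^2N(f_0)^2+\|y-f_0\|_n^2\le\|r\|_n^2+C\xi . \tag{11}
$$

**On the training data, $f_0$ is close to the shortcut.** Let $g=f_0-\mu z$. Then $y-f_0=r-g$ and $N(g)\le N(f_0)+2$. Expand the square in (11) and apply (9):

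$$
t^2N(f_0)^2+\|g\|_n^2\le2\langle r,g\rangle_n+C\xi\le2\sqrt{\beta'}\,\|g\|_n+\frac{2Lt}{\tau}\big(N(f_0)+2\big)+C\xi .
$$

We have $2\sqrt{\beta'}\|g\|_n\le\frac12\|g\|_n^2+2\beta'$ and $\frac{2L}{\tau}\,tN(f_0)\le t^2N(f_0)^2+L^2/\tau^2$. The terms in $N(f_0)$ cancel, leaving

$$
\|g\|_n^2\le4\beta'+\frac{2L^2}{\tau^2}+\frac{8Lt}{\tau}+C\xi . \tag{12}
$$

**On test data, $f$ is close to the shortcut.** By (10), $N(g)\le C\sqrt n/\tau$, and this bound is deterministic. Apply Lemma 1(a) to the inputs $(z,v)$, with $\psi=\min(1,|\cdot|)$ and $p=\epsilon/4$. Outside a fourth event of probability at most $\epsilon/4$,

$$
\mathbb E\min(1,|g|)\le\|g\|_n+\frac C\tau+\sqrt{\frac{\log(4/\epsilon)}{2n}} .
$$

Fresh noise satisfies $\mathbb E|\langle w,\delta\rangle|\le\tau\|w\|/\sqrt d$. Hence $\mathbb E|f-f_0|\le\tau N(f)/\sqrt d\le C\kappa$. Combine these bounds with (12) and $1/\sqrt n\le\xi$. For a constant $C_\epsilon$ that depends only on $\epsilon$,

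$$
\mathbb E\min(1,|f-\mu z|)\le C_\epsilon\big(\sqrt\beta+1/\tau+\sqrt\xi\big). \tag{13}
$$

**Choosing the constants.** First choose $\beta$ and $\eta$ small, and then $C_*$ large, so that the right side of (13) is at most $\mu(1-\rho)\epsilon$. If $zf(x)\le0$, then $|f(x)-\mu z|\ge\mu$. Markov's inequality therefore gives $\Pr(zf(x)\le0)\le(1-\rho)\epsilon$. Each group has probability at least $1-\rho$, which proves the theorem. ∎

### A.3 Shortcut learning with infinite data: proof of Proposition 2

Here $C'$ denotes constants that depend on $\rho$ and $\lambda$. Let $\mu$ minimize $\mathcal L(\mu z)=\rho\ell(\mu)+(1-\rho)\ell(-\mu)$. This function is strictly convex with negative derivative at zero. So $\mu>0$ and

$$
\rho\,\ell'(\mu)=(1-\rho)\,\ell'(-\mu).
$$

Set $\omega=-\ell'(\mu yz)$. The displayed identity says that $\Pr(z=\zeta\mid y,v)\,\ell'(\mu y\zeta)$ is constant. Thus (8) holds for $\tilde r=\omega h$, with a different constant in front.

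Let $g=f-\mu z$. Strong convexity of $\ell$, Cauchy–Schwarz and Lemma 3 give

$$
\begin{aligned}
c_*\ge\mathcal L(f)-\mathcal L(\mu z)&\ge\lambda\,\mathbb Eg^2-\mathbb E[\omega(y-h)g]-\mathbb E[\omega hg]\\
&\ge\lambda\,\mathbb Eg^2-C'\sqrt{\beta\,\mathbb Eg^2}-C'm\,e^{-\beta^4m/8}\big(e^{c_*m}+2\mu\big).
\end{aligned}
$$

Take $c_*=\beta^4/16$ and $m$ large in terms of $\beta$. Then $\mathbb Eg^2\le C'\beta$, so $\Pr(zf\le0)\le C'\beta/\mu^2$. For small $\beta$, this is at most $(1-\rho)\epsilon$. ∎

### A.4 Approximating the complex exponential of a network

For $F(x)=\int e^{\mathrm i\langle\omega,x\rangle}d\nu(\omega)$, with $\nu$ a finite complex measure, let $\|F\|_A$ be the total variation of $\nu$. We use three standard facts.

1. We have $\sup|F|\le\|F\|_A$ and $\|FG\|_A\le\|F\|_A\|G\|_A$. Affine substitutions do not increase the norm.
2. If $q$ is a positive semidefinite quadratic form, then $\|e^{-q}\|_A=1$, because $e^{-q}$ is a Gaussian characteristic function.
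3. An $L$-Lipschitz function on $\mathbb R$ supported in $[-a,a]$ has norm at most $CLa$. To see this, rescale to $a=1$. Cauchy–Schwarz and Plancherel's identity give $\|F\|_A\le C(\|F\|_{L^2}+\|F'\|_{L^2})$.

**Lemma 4.** *There are absolute constants $K_0,C$ such that the following holds for $K\ge K_0$. Let $S(x)=\sum_ja_j[\langle w_j,x\rangle]_+$, with $\|w_j\|=1$ and $\sum_j|a_j|\le K$. Then some $G$ with $\|G\|_A\le\exp(CK^{2/3})$ satisfies $|G(x)-e^{\mathrm iS(x)}|\le K^{-3}$ for all $\|x\|\le2$.*

*Proof.* Define

$$
D=K^{2/3},\qquad Q=\frac1K\sum_j|a_j|w_jw_j^\top,\qquad |x|_Q^2=x^\top Qx .
$$

Note that $\operatorname{tr}Q\le1$. Let $J\ge1$ be an absolute constant, to be fixed below. Put $\varrho=J/\sqrt D$ and $k=K\varrho=JD$. We assume $K\ge J^3$, so that $k\le K$. The *cell* of a point $x_0$ is the set $\{x:|x-x_0|_Q\le\varrho\}$.

**Approximation on one cell.** We claim that for every $x_0$ there is a function $G_{x_0}$ with

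$$
\|G_{x_0}\|_A\le e^{C_0JD},\qquad |G_{x_0}-e^{\mathrm iS}|\le K^{-4}\ \text{ on the cell of }x_0, \tag{14}
$$

where $C_0$ is absolute and does not depend on $J$.

Let $t_j=\langle w_j,x-x_0\rangle$ and $h_j(t)=[\langle w_j,x_0\rangle+t]_+-[\langle w_j,x_0\rangle]_+$. Each $h_j$ is $1$-Lipschitz and vanishes at zero. We split it by scale. With $\chi(t)=\min(1,[2-|t|]_+)$, set

$$
\chi_0(t)=\chi(t/\varrho),\qquad \chi_l(t)=\chi\big(t/(2^l\varrho)\big)-\chi\big(t/(2^{l-1}\varrho)\big)\quad(l\ge1).
$$

These functions are nonnegative and sum to one. Hence

$$
S(x)=S(x_0)+\sum_{l\ge0}\Delta_l(x),\qquad \Delta_l(x)=\sum_ja_j\,h_j(t_j)\,\chi_l(t_j).
$$

The function $h_j\chi_l$ is $5$-Lipschitz and is supported where $|t|\le2^{l+1}\varrho$. By facts 1 and 3,

$$
\|\Delta_l\|_A\le C2^lk. \tag{15}
$$

On the cell, $\sum_j|a_j|t_j^2\le K\varrho^2$, so Cauchy–Schwarz gives $|\Delta_0|\le k$. For $l\ge1$, the function $\chi_l$ vanishes where $|t|\le2^{l-1}\varrho$, so $|h_j(t)\chi_l(t)|\le t^2/(2^{l-1}\varrho)$. Thus, for all $l\ge0$,

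$$
|\Delta_l|\le2^{1-l}k\quad\text{on the cell}. \tag{16}
$$

Let $l_0=\lceil6\log_2K\rceil$ and $k_l=\lceil4e\,2^{-l}k+5\log_2K\rceil$. Define

$$
T_l=\sum_{0\le p<k_l}\frac{(\mathrm i\Delta_l)^p}{p!},\qquad G_{x_0}=e^{\mathrm iS(x_0)}\prod_{l=0}^{l_0}T_l .
$$

On the cell, Taylor's theorem and (16) give

$$
|T_l-e^{\mathrm i\Delta_l}|\le\big(e|\Delta_l|/k_l\big)^{k_l}\le2^{-k_l}\le K^{-5},\qquad \sum_{l>l_0}|\Delta_l|\le2K^{-5}.
$$

The total error is at most $(1+K^{-5})^{l_0+1}-1+2K^{-5}$, which is below $K^{-4}$ for large $K$.

For the norm, (15) gives $\|\Delta_l\|_A\le C4^lk_l$ with $C\ge1$. So $\|T_l\|_A\le(Ce4^l)^{k_l}$, and

$$
\log\|G_{x_0}\|_A\le C\sum_{l\le l_0}(l+1)k_l\le Ck+C\log^3K\le C_0k .
$$

This proves (14).

**Gluing the cells.** Draw $x_0\sim\mathcal N(0,I/D)$, and let $W_{x_0}(x)=\exp(-D^2|x-x_0|_Q^2/2)$. By facts 1 and 2, $\|W_{x_0}\|_A\le1$. Gaussian integration gives

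$$
Z(x):=\mathbb E\,W_{x_0}(x)=\det(I+DQ)^{-1/2}e^{-q(x)},\qquad q(x)=\tfrac12x^\top D^2Q(I+DQ)^{-1}x .
$$

We have $\det(I+DQ)\le e^{D\operatorname{tr}Q}\le e^D$. For $\|x\|\le2$ we also have $0\le q(x)\le2D$, and so $Z(x)\ge e^{-5D/2}$.

Let $\Gamma=\mathbb E[W_{x_0}G_{x_0}]$. The integrand depends continuously on $x_0$ in $\|\cdot\|_A$, by the inequality in fact 3 and continuity of translations. So the expectation is well defined, and $\|\Gamma\|_A\le e^{C_0JD}$.

If $x$ lies outside the cell of $x_0$, then $W_{x_0}(x)\le e^{-J^2D/2}$. Split the expectation according to this event. For $\|x\|\le2$, we get

$$
\Big|\frac{\Gamma(x)}{Z(x)}-e^{\mathrm iS(x)}\Big|\le K^{-4}+e^{5D/2}\,e^{-J^2D/2}\big(1+e^{C_0JD}\big).
$$

Now fix $J$ so that $J^2/2\ge C_0J+4$. For large $K$, the right side is at most $2K^{-4}$.

**Dividing by $Z$.** Let $P=\lceil8D\rceil$ and $U=1-e^{-q/P}$. Then $\|U\|_A\le2$, and $0\le U\le\frac14$ for $\|x\|\le2$. Expand

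$$
e^q=(1-U)^{-P}=\sum_{p\ge0}\binom{P+p-1}{p}U^p .
$$

The $p$-th coefficient is at most $2^{P+p}$. So truncating at $p=2P$ gives an error of at most $2^{-P}$ on the ball, and a norm of at most $2^{5P+1}$.

Let $V$ be this truncation multiplied by $\det(I+DQ)^{1/2}$. Then $\|V\|_A\le e^{CD}$. Since $e^{-q}\le1$, we also have $|VZ-1|\le2^{-P}$ on the ball. For large $K$, the function $G=V\Gamma=(VZ)(\Gamma/Z)$ has both required properties. ∎

### A.5 Flattening margins: proof of Theorem 2

Let $C_1\ge K_0$ be a large absolute constant. Put $\epsilon_1=\epsilon'/C_1$ and $K=M/\epsilon_1$, so that $1/K\le\epsilon_1$. With $x=(v,1)$, write $s(v)=\epsilon_1S(x)$, where $S$ is as in Lemma 4. The target is then $\tilde\varphi(S(x))$, where $\tilde\varphi(t)=\varphi(\epsilon_1t)$ is $\epsilon_1$-Lipschitz.

**Approximating the target in $\|\cdot\|_A$.** For $\|x\|\le2$ we have $|S(x)|\le2K$. Extend $\tilde\varphi$ from $[-2K,2K]$ by reflection to an $8K$-periodic function.

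Jackson's theorem states that an $L$-Lipschitz $2\pi$-periodic function is uniformly within $CL/k$ of a trigonometric polynomial of degree $k$. After rescaling, $\tilde\varphi$ is within $C\epsilon_1$ of a sum

$$
\sum_{|j|\le K}c_je^{\mathrm i\pi jt/(4K)} .
$$

For large $C_1$ this sum is bounded by $2$, so $|c_j|\le2$. All its frequencies lie in $[-1,1]$. Apply Lemma 4 to each network $\frac{\pi j}{4K}S$ and add the results. We obtain $G$ with

$$
\|G\|_A\le\exp(CK^{2/3}),\qquad |G-\tilde\varphi(S)|\le C\epsilon_1\quad\text{for }\|x\|\le2 .
$$

**Reducing the dimension.** Let $Q$ be the matrix of $S$ from the proof of Lemma 4. Let $\Pi$ project onto its eigenvectors with eigenvalues above $K^{-2}$. The rank of $\Pi$ is at most $K^2$. By Cauchy–Schwarz,

$$
|S(x)-S(\Pi x)|\le K|x-\Pi x|_Q\le\|x\| .
$$

So replacing $x$ by $\Pi x$ changes the target by at most $2\epsilon_1$. From now on, restrict $G$ to the range of $\Pi$.

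**Smoothing.** In an orthonormal basis of this range, let $\zeta$ have independent coordinates. Each coordinate is a sum of two independent uniform variables on $[-a,a]$, where $a=1/(4K^2)$. Then $\|\zeta\|\le1/(2K)$.

Set $\bar G(x)=\mathbb E\,G(x+\zeta)$. Since $S$ is $K$-Lipschitz, $|\bar G-\tilde\varphi(S)|\le C\epsilon_1$ for $\|x\|\le\sqrt2$. Smoothing multiplies the Fourier measure of $G$ by

$$
\prod_l\Big(\frac{\sin a\omega_l}{a\omega_l}\Big)^2\le\min\Big(1,\frac{K^2}{a^2\|\omega\|^2}\Big).
$$

So the Fourier measure $\bar\nu$ of $\bar G$ satisfies

$$
\int(1+\|\omega\|^2)\,d|\bar\nu|\le(1+16K^6)\|G\|_A\le\exp(CK^{2/3}). \tag{17}
$$

**Converting to a network.** The real part of $\bar G$ is an integral of functions $\cos(\langle\omega,x\rangle+\theta(\omega))$ against $|\bar\nu|$. For smooth $\psi$ and $t\in[-2,2]$,

$$
\psi(t)=\psi(-2)+\psi'(-2)[t+2]_++\int_{-2}^2\psi''(b)[t-b]_+\,db .
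$$

Take $t=\langle\omega,x\rangle/\|\omega\|$; the case $\omega=0$ is a constant. This shows that each cosine is a uniform limit, on the ball, of networks of norm at most $C(1+\|\omega\|^2)$. By convexity and (17), $\operatorname{Re}\bar G$ is a uniform limit of networks of norm at most $\exp(CK^{2/3})$.

Choose one such network within $\epsilon_1$ of $\operatorname{Re}\bar G$, and substitute $x=\Pi(v,1)$. This multiplies its norm by at most $\sqrt2$. The total error is at most $C\epsilon_1$, with $C$ independent of $C_1$. For large $C_1$, this is at most $\epsilon'$. ∎

### A.6 Uniform margins succeed eventually: proof of Theorem 3

Let $\epsilon'=(1-\rho)\epsilon/150$, and let $\varphi$ clip its argument to $[-1,1]$. Then $\varphi(s(v))=y$ almost surely. Theorem 2 gives a network $g$ of $v$ with $|g-y|\le\epsilon'$ almost surely and $N(g)\le\exp(C(M/\epsilon')^{2/3})$.

Since $d\ge16n$, we have $\kappa\le\frac12$. For large $C_*$, the event $\mathcal E$ has probability at least $1-\epsilon/2$. On this event, use Lemma 2(a) to memorize the residuals $y_i-g(v_i)$. This gives

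$$
N_{\rm unif}\le N(g)+\frac{2\epsilon'\sqrt n}{\tau}+2\epsilon'\le\frac{3\epsilon'\sqrt n}{\tau},
$$

where the last step uses $n\ge\tau^2\exp(C_*M^{2/3})$.

Every $\frac12$-uniform-margin network therefore has norm at most $4.5\,\epsilon'\sqrt n/\tau$ and training margins at least $\frac12$. By (3) with $p=\epsilon/2$, its error is at most

$$
72\epsilon'+\sqrt{\frac{\log(2/\epsilon)}{2n}}\le(1-\rho)\epsilon .
$$

So its error on each group is at most $\epsilon$. ∎
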